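# Only the $d$ Largest Estimation Errors Matter in Learning with Discrete Weak Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak features learning (WFL), features that are missing, misobserved or ambiguous are estimated and then passed to a label predictor. Existing guarantees charge the predictor for the sum of all $m$ estimation errors, so they become vacuous when many features are each estimated well. This paper asks how many of these errors can actually accumulate. The answer is a combinatorial dimension $d$, which for realizable classification is at most the VC dimension of the predictor composed with the class of feature estimators. We prove that the change in risk is bounded by a weighted sum of the estimation errors, with weights in $[0,1]$ of total mass at most $d$. In particular, only the $d$ largest errors count. The inequality is sharp, has no dependence on $m$, and holds for arbitrary predictors. We also show that Rademacher complexity admits no such $m$-free bound. Finally, we prove that the feature-estimation cost of sequential learning from $n$ samples scales as $d\log(em/d)/n$ instead of $m/n$, with a matching lower bound for all algorithms when features are numerous and missing at random.

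## 1. Introduction

Many prediction problems contain weak features (WFs), whose exact values are hidden by missingness, noise or ambiguity. Sugiyama & Uchida (2025a), cited below as [SU], analyze the strategy of learning feature estimation models $\boldsymbol g=(g_1,\dots,g_m)$ and a label prediction model $f$ that uses their outputs. Their guarantees depend on $\boldsymbol g$ through the total error $\sum_j R_{01,j}(g_j)$.

However, this total can be very pessimistic. With a thousand WFs, each estimated with 99% accuracy, it gives no guarantee. [SU] observe that their bounds ignore the importance of individual WFs, and leave a bound that accounts for it to future work. Discarding the WFs that $f$ ignores does not solve the problem, because $f$ may use all of them. Changing one WF at a time does not solve it either, because errors that are harmless separately can be harmful together.

This study asks whether the quantity that governs the learning of $\boldsymbol g$ for a fixed $f$, namely the complexity of $f\circ\mathcal G$, also limits how many errors can accumulate. The question arises from the product structure $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_m$ of WFL. Without that structure the answer is trivially negative, since two hypotheses can be close in every coordinate and still lead to opposite predictions everywhere.

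The contributions are the following.

1. We prove a combinatorial inequality for Boolean functions with limited sharing of variables and bounded VC dimension (Section 4.1).
2. We deduce that importance weights of total mass $d$ always exist. This replaces the sum of all estimation errors by the sum of the $d$ largest, with the optimal constant (Section 4.2).
3. We give a Rademacher counterpart with a logarithmic dependence on $m$, and show that dependence on $m$ is unavoidable there (Section 4.3).
4. We bound the error of sequential learning, without sample splitting, and give a matching lower bound that also covers iterative and joint learning (Section 4.4).

## 2. Related work

### 2.1. Learning through Estimated Features

The closest results are Theorem 3.1 and Lemma 4.1 of [SU], which compare the risks under exact and estimated features through the total estimation error. Theorem 4.2 below strengthens both. Sugiyama & Uchida (2025b) treat continuous WFs, and Le Morvan et al. (2021) study the Bayes optimality of imputation followed by regression.

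Concept bottleneck models (Koh et al., 2020) have the same two-stage form. Hanneke et al. (2026) compare sample complexities with and without exact intermediate values for autoregressive models. Our setting has separately chosen feature models and weak observations, and our main result concerns how their errors propagate. We know of no earlier bound that controls this propagation by a VC dimension alone.

### 2.2. VC Dimension and Local Dependence

A family of functions is *read-$k$* if each variable affects at most $k$ of them. Gavinsky et al. (2015) prove concentration inequalities for such families under product measures, and Hoyrup (2025) studies which sets of strings can be generated by local rules. We need a lower bound on the VC dimension of the generated strings, assuming only that two complementary strings occur.

Our proof uses the known fact that functions on a class of VC dimension $d$ are polynomials of degree at most $d$ (Gurvits, 1997; Smolensky, 1997; see Moran & Rashtchian, 2016, Lemma 3.1). We combine it with the top-coefficient argument familiar from Alon & Füredi (1993), and with a peeling procedure reminiscent of Mirsky (1971).

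## 3. Formulation

### 3.1. Review of discrete WFL

An example is $Z=(\boldsymbol X^{\rm w},\boldsymbol X^{\rm o},Y)$, with values in a set $\mathcal Z$. Here $\boldsymbol X^{\rm w}$ contains the exact values of $m$ finite-valued WFs, $\boldsymbol X^{\rm o}$ contains the ordinary features, and $Y$ is the label. The learner observes a weak version $\overline{\boldsymbol X}^{\rm w}$ instead of $\boldsymbol X^{\rm w}$.

Let $f\in\mathcal F$ and $\boldsymbol g\in\mathcal G=\prod_j\mathcal G_j$, and let the loss $l$ take values in $[0,U]$. The risks are

$$R_l(f)=\mathbb E\,l(f(\boldsymbol X^{\rm w},\boldsymbol X^{\rm o}),Y),\qquad R_{l,\boldsymbol g}(f)=\mathbb E\,l(f(\boldsymbol g(\boldsymbol X^{\rm o}),\boldsymbol X^{\rm o}),Y).$$

The set of misestimated WFs and the estimation errors are

$$E_{\boldsymbol g}(z)=\{j:g_j(\boldsymbol x^{\rm o})\ne x_j^{\rm w}\},\qquad \eta_j=R_{01,j}(g_j)=\Pr(j\in E_{\boldsymbol g}(Z)).$$

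Theorem 3.1 of [SU] states that $R_l(f)\le R_{l,\boldsymbol g}(f)+U\sum_j\eta_j$.

We write $\mathrm{Top}_d(\boldsymbol\eta)$ for the sum of the $d$ largest entries of $\boldsymbol\eta$. Logarithms are natural unless a base is shown, and all functions and suprema are assumed measurable.

### 3.2. Hybrid Dimension

For $A\subseteq[m]$, let $h_A(z)$ be the loss of $f$ at $z$ when the WFs in $A$ are replaced by their estimates and the others keep their exact values. Then $\mathbb E h_\emptyset=R_l(f)$, $\mathbb E h_{[m]}=R_{l,\boldsymbol g}(f)$, and

$$h_A(z)=h_{A\cap E_{\boldsymbol g}(z)}(z).\tag{3.1}$$

**Definition 3.1.** The *hybrid dimension* $d(f,\boldsymbol g)$ is the pseudo-dimension of $\mathcal H_{f,\boldsymbol g}=\{h_A:A\subseteq[m]\}$ on $\mathcal Z$. That is, it is the largest $d$ for which there are points $z_i\in\mathcal Z$ and thresholds $\tau_i$ such that $(\mathbb 1[h_A(z_i)>\tau_i])_{i\le d}$ takes all $2^d$ values as $A$ varies.

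Since $|\mathcal H_{f,\boldsymbol g}|\le 2^m$, we always have $d(f,\boldsymbol g)\le m$.

We call a problem *realizable* if $\boldsymbol X^{\rm w}=\boldsymbol g^*(\boldsymbol X^{\rm o})$ and $Y=f^*(\boldsymbol X^{\rm w},\boldsymbol X^{\rm o})$ for some $\boldsymbol g^*\in\mathcal G$ and $f^*\in\mathcal F$, as in the consistency theorems of [SU]. In that case we take $\mathcal Z$ to be the set on which these identities hold. Because $\mathcal G$ is a product, every coordinatewise mixture of $\boldsymbol g$ and $\boldsymbol g^*$ belongs to $\mathcal G$. Hence, on $\mathcal Z$,

$$\mathcal H_{f,\boldsymbol g}\subseteq\widetilde{\mathcal G}_{l,f}:=\{(\boldsymbol x^{\rm o},y)\mapsto l(f(\boldsymbol g'(\boldsymbol x^{\rm o}),\boldsymbol x^{\rm o}),y):\boldsymbol g'\in\mathcal G\}.$$

Theorem 4.4 of [SU] uses subclasses of $\widetilde{\mathcal G}_{l,f}$ to analyze the learning of $\boldsymbol g$. For binary classification with the 0-1 loss, the inclusion gives

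$$d(f,\boldsymbol g)\le\mathrm{VC}(f\circ\mathcal G),\qquad f\circ\mathcal G:=\{\boldsymbol x^{\rm o}\mapsto f(\boldsymbol g'(\boldsymbol x^{\rm o}),\boldsymbol x^{\rm o}):\boldsymbol g'\in\mathcal G\}.\tag{3.2}$$

## 4. Theoretical analysis

Section 4.1 presents the combinatorial tool. Sections 4.2 and 4.3 analyze a fixed pair $(f,\boldsymbol g)$, and Section 4.4 treats pairs learned from data.

### 4.1. A Combinatorial Tool

In the following lemma, the index $i$ stands for an instance whose loss is changed by estimation, and $E_i$ for its set of misestimated WFs. The proof is in Appendix A.1.

**Lemma 4.1.** *Let $E_1,\dots,E_N\subseteq[m]$, with each $j\in[m]$ belonging to at most $k$ of these sets. Let $\phi_i:2^{[m]}\to\{0,1\}$ satisfy*

$$\phi_i(A)=\phi_i(A\cap E_i),\qquad \phi_i(\emptyset)=0,\qquad\phi_i([m])=1.$$

*If $\{(\phi_1(A),\dots,\phi_N(A)):A\subseteq[m]\}$ has VC dimension at most $d$, then $N\le dk$.*

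Indices with pairwise disjoint sets $E_i$ are shattered, so a greedy argument gives $N\le dk\max_i|E_i|$. The lemma removes the last factor, which can be of order $m$. It applies even when every two of the sets intersect.

### 4.2. Analysis of Feature Importance

Linear programming duality turns Lemma 4.1 into our main result. The proof is in Appendix A.2.

**Theorem 4.2.** *Let $f$ and $\boldsymbol g$ be arbitrary, and let $d$ be an integer with $d(f,\boldsymbol g)\le d\le m$. There are weights $\boldsymbol w\in[0,1]^m$ with $\sum_jw_j\le d$ such that*

$$\sum_{j\in E_{\boldsymbol g}(z)}w_j\ge1\quad\text{for every }z\in\mathcal Z\text{ with }h_\emptyset(z)\ne h_{[m]}(z).\tag{4.1}$$

*Consequently, for every distribution on $\mathcal Z$,*

$$|R_l(f)-R_{l,\boldsymbol g}(f)|\;\le\;U\sum_{j=1}^m w_j\,R_{01,j}(g_j)\;\le\;U\,\mathrm{Top}_d(\boldsymbol\eta).\tag{4.2}$$

The theorem has three consequences.

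First, it provides a notion of feature importance that supports an error bound. Whenever estimation changes the loss, the misestimated WFs carry total weight at least one. The same weights serve all distributions on $\mathcal Z$, including empirical ones.

Second, it is never weaker than the earlier inequalities. Theorem 3.1 of [SU] follows by taking $d=m$. Since $|a-b|\le(\sqrt a+\sqrt b)\sqrt{|a-b|}$ for $a,b\ge0$, their Lemma 4.1 also follows, with $\mathrm{Top}_d(\boldsymbol\eta)$ in place of the total error.

Third, for realizable classification, (3.2) gives

$$|R_l(f)-R_{l,\boldsymbol g}(f)|\le\mathrm{VC}(f\circ\mathcal G)\cdot\max_jR_{01,j}(g_j).$$

Thus a predictor that reads all $m$ WFs obeys the same worst-case bound as one that reads only $d$ of them. Section 5 shows that (4.2) can hold with equality and that fractional weights are necessary.

### 4.3. Analysis under Rademacher Complexity

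[SU] measure complexity by $\mathfrak R_t(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}t^{-1}\sum_{i\le t}\sigma_ih(Z_i)$, where the $\sigma_i$ are independent uniform signs. This quantity also limits the accumulation of errors, as proved in Appendix A.3.

**Theorem 4.3.** *Let $\eta=\max_j\eta_j$. For all positive integers $t,r$ with $m(t\eta)^r\le1$,*

$$|R_l(f)-R_{l,\boldsymbol g}(f)|\le2r\,\mathfrak R_t(\mathcal H_{f,\boldsymbol g})+U\eta.\tag{4.3}$$

For $m\ge2$ and $0<\eta\le1/2$, one may take $t=\lfloor1/(2\eta)\rfloor$ and $r=\lceil\log_2m\rceil$. Under the usual assumption $\mathfrak R_t=O(t^{-1/2})$, the bound is $O(\sqrt\eta\log m)$. The next result, proved in Appendix A.4, shows that $m$ cannot be eliminated.

**Proposition 4.4.** *For all integers $N>k\ge1$, there are a realizable problem with $U=1$ and $m=\binom Nk$, and a pair $(f,\boldsymbol g)$, such that $\eta_j=k/N$ for all $j$, $R_l(f)=0$, $R_{l,\boldsymbol g}(f)=1$, and*

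$$\mathfrak R_t(\widetilde{\mathcal G}_{l,f})\le\frac1{2\sqrt t}+\frac1{2k}\min\left\{1,\sqrt{N/t}\right\}\quad\text{for all }t.$$

With $N=k^2$ and $k\to\infty$, the complexity is at most $t^{-1/2}$ at every sample size and all estimation errors tend to zero, yet the change in risk remains maximal. With $N=k^5$, $t=k^2$ and $r=3k$, the right side of (4.3) is at most $7$ while the left side is $1$. Hence the linear dependence on $r$ is also optimal.

### 4.4. Analysis of Sequential Learning

We now consider realizable binary classification with the 0-1 loss and $n$ independent examples. Conditionally on $Z$, let $\overline X_j^{\rm w}$ have a known law $W_j(\cdot\mid X_j^{\rm w})$ on a finite set. The observations of different WFs may be dependent. Define

$$\gamma=1-\max_j\max_{a\ne a'}\sum_o\sqrt{W_j(o\mid a)\,W_j(o\mid a')}.$$

Then $\gamma>0$ exactly when distinct values have distinct observation laws. A WF that is revealed with probability $p$ and is otherwise missing has $\gamma=p$. A uniform complementary feature with $K$ values has $\gamma=1/(K-1)$.

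Sequential learning has two steps, both using the same sample.

(i) Choose each $\hat g_j\in\mathcal G_j$ to maximize the likelihood $\prod_iW_j(\bar x^{\rm w}_{ij}\mid g_j(\boldsymbol x_i^{\rm o}))$.

(ii) Choose $\hat f\in\mathcal F$ to minimize the empirical risk $\widehat R_{l,\hat{\boldsymbol g}}$.

Let $M$ bound the number of restrictions of each $\mathcal G_j$ to any $2n$ points, and let $M_{\mathcal F}$ do the same for $\mathcal F$. The proof of the following theorem is in Appendix A.5.

**Theorem 4.5.** *Suppose that $\gamma>0$ and that $d(f,\boldsymbol g)\le d$ for all $f\in\mathcal F$ and $\boldsymbol g\in\mathcal G$, where $d\in[m]$. Then*

$$\mathbb E\max\{R_l(\hat f),R_{l,\hat{\boldsymbol g}}(\hat f)\}\le\frac{60\,d}{\gamma n}\log\frac{5eMm}{d}+\frac4n\log(4eM_{\mathcal F}).$$

An analysis through the total estimation error corresponds to $d=m$ and requires a sample size at least linear in $m$. Theorem 4.5 makes the dependence logarithmic. The following lower bound, proved in Appendix A.6, shows that the logarithm is necessary.

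**Theorem 4.6.** *Let $d$ divide $m$ and let $0<p\le1/2$. There are classes with binary WFs, $|\mathcal G_j|=2$, $\mathrm{VC}(\mathcal F)\le d$ and $\mathrm{VC}(f\circ\mathcal G)\le d$ for all $f\in\mathcal F$, with the following property. Suppose each WF is independently revealed with probability $p$ and is otherwise missing. For every $n$ and every algorithm that outputs a classifier of $\boldsymbol X^{\rm o}$, some realizable distribution forces expected error at least*

$$\frac1{200}\min\left\{1,\ \frac d{pn}\log\left(1+\frac{pm}d\right)\right\}.$$

*For $p=0$, the same classes force expected error at least $\frac1{200}\min\{1,m/n\}$.*

Suppose that $d\le n\le m$ and $m\ge d/p^2$. Sauer's lemma gives $\log M_{\mathcal F}\le d\log(2en/d)$, and we have $pm/d\ge\sqrt{m/d}$. The two theorems then match: the worst-case minimax error over classes with the parameters of Theorem 4.6 is

$$\Theta\left(\min\left\{1,\frac{d\log(m/d)}{pn}\right\}\right).$$

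Sequential learning attains this rate, so iterative or joint learning can improve it by at most a constant factor. The case $p=0$ shows that weak observations can reduce the dependence on $m$ exponentially.

## 5. Examples

The following examples use the 0-1 loss and show the limits of Theorem 4.2.

### 5.1. Equality

Let $\eta_1\ge\dots\ge\eta_m\ge0$ with $\mathrm{Top}_d(\boldsymbol\eta)\le1$ and $d\ge 1$. Take $X^{\rm o}$ uniform on $[0,1]$, $\boldsymbol X^{\rm w}=\boldsymbol 0$ and $Y=0$. Let $g_j$ be the indicator of a set of measure $\eta_j$, with the first $d$ sets disjoint, and let $f$ be the OR of the first $d$ WFs. There are at most $2^d$ hybrids, so $d(f,\boldsymbol g)\le d$. The change in risk is exactly $\mathrm{Top}_d(\boldsymbol\eta)$.

### 5.2. The Weights Must Depend on $\boldsymbol g$

Let each $\mathcal G_j$ consist of the thresholds $\mathbb 1[x^{\rm o}>\tau]$ on the real line, and let $f$ be any monotone Boolean function of the WFs. Every member of $f\circ\mathcal G$ is nondecreasing, so we may take $d=1$ for every $m$.

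Now let $f$ be the OR and let all true thresholds coincide. Lowering only the $j$th threshold changes some predictions, which forces $w_j=1$. Weights that worked for every $\boldsymbol g$ would therefore have total mass $m$.

### 5.3. The Weights Must Be Fractional

Let $m=4$, and let $X^{\rm o}$ range over the six pairs $e\subset[4]$. Take $\boldsymbol X^{\rm w}=\boldsymbol 0$, $Y=0$ and $g_j(e)=\mathbb 1[j\in e]$. On the pairs $12,23,34,41$, let $f$ be the AND of the two indicated WFs. On $13$ and $24$, let it be their OR.

Each AND pair meets each OR pair, so its output never exceeds that of the OR pair. Any three AND pairs form a path, and outputs of one on the two ends force an output of one in the middle. Hence no three instances are shattered, and $d(f,\boldsymbol g)\le2$.

Condition (4.1) reads $w_i+w_j\ge1$ for all $i\ne j$. Its only solution of mass at most two is $\boldsymbol w=(\frac12,\frac12,\frac12,\frac12)$. Thus the theorem cannot be obtained by selecting $d$ WFs that account for all changed predictions.

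## 6. Conclusion

We determined how many estimation errors can accumulate in discrete WFL. The hybrid dimension bounds the total mass of a system of importance weights, which gives a sharp risk comparison independent of the number of WFs. Rademacher complexity gives a weaker comparison that necessarily depends on that number. As a consequence, sequential learning can handle exponentially many WFs, and it is minimax optimal in the regime identified in Section 4.4.

## A. Proofs

### A.1. Proof of Lemma 4.1

We first recall the interpolation fact credited in Section 2.2.

**Lemma A.1.** *If $C\subseteq\{0,1\}^P$ has VC dimension at most $d$, then on $C$ the monomial $\prod_{i\in P}y_i$ is a real linear combination of the monomials $\prod_{i\in I}y_i$ with $I\subseteq P$ and $|I|\le d$.*

*Proof.* If $J\subseteq P$ and $|J|>d$, some pattern $b\in\{0,1\}^J$ does not occur in $C$. Then $\prod_{i\in J}(y_i-1+b_i)$ vanishes on $C$. Expanding this product expresses $\prod_{i\in J}y_i$ through monomials of lower degree. Induction on the degree completes the proof. $\square$

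*Proof of Lemma 4.1.* Assume $N\ge1$. We remove the indices in rounds, at most $d$ per round, and find one variable that is used in every round.

Set $P_1=[N]$ and $A_0=[m]$. At the start of round $s$, we have $P_s\ne\emptyset$ and $\phi_i(A_{s-1})=1$ for all $i\in P_s$. Choose an inclusion-minimal $A_s\subseteq A_{s-1}$ such that $\phi_i(A_s)=1$ for all $i\in P_s$. It is nonempty because $\phi_i(\emptyset)=0$. By minimality and Lemma A.1, there are coefficients $c_I$ such that, for all $B\subseteq A_s$,

$$\mathbb 1[B=A_s]=\prod_{i\in P_s}\phi_i(B)=\sum_{I\subseteq P_s,\ |I|\le d}c_I\prod_{i\in I}\phi_i(B).\tag{A.1}$$

Apply the linear functional

$$\Lambda(u)=\sum_{B\subseteq A_s}(-1)^{|A_s\setminus B|}u(B)$$

to (A.1). The left side gives $1$. Hence some $I_s\subseteq P_s$ with $|I_s|\le d$ satisfies $\Lambda(\prod_{i\in I_s}\phi_i)\ne0$.

Suppose that some $j\in A_s$ belonged to no $E_i$ with $i\in I_s$. Then $\prod_{i\in I_s}\phi_i$ would take equal values at $B$ and $B\cup\{j\}$, and the terms of $\Lambda$ would cancel in pairs. Therefore

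$$A_s\subseteq\bigcup_{i\in I_s}E_i.\tag{A.2}$$

In particular, $I_s\ne\emptyset$. Set $P_{s+1}=P_s\setminus I_s$, and continue until no index remains.

Let $r$ be the number of rounds. The sets $I_1,\dots,I_r$ partition $[N]$, so $N\le dr$. Choose $j\in A_r$. The sets $A_s$ are nested, so $j$ belongs to all of them. By (A.2), each $I_s$ contains an index $i$ with $j\in E_i$. These $r$ indices are distinct, so $r\le k$. $\square$

### A.2. Proof of Theorem 4.2

Let $\mathcal E=\{E_{\boldsymbol g}(z):z\in\mathcal Z,\ h_\emptyset(z)\ne h_{[m]}(z)\}$. This is a finite family, and its members are nonempty by (3.1). If $\mathcal E$ is empty, take $\boldsymbol w=\boldsymbol 0$. Otherwise, linear programming duality gives

$$\min\Big\{\sum_jw_j:\ \boldsymbol w\ge0,\ \sum_{j\in E}w_j\ge1\ \ \forall E\in\mathcal E\Big\}=\max\Big\{\sum_{E\in\mathcal E}\nu_E:\ \boldsymbol\nu\ge0,\ \sum_{E\ni j}\nu_E\le1\ \ \forall j\Big\}.$$

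The maximum is attained at a rational point $\nu_E=n_E/k$, with integers $n_E\ge0$ and $k\ge1$. For each $E\in\mathcal E$, choose a point that witnesses its membership in $\mathcal E$, and list that point $n_E$ times. This gives points $z_1,\dots,z_N$ such that the optimal value is $N/k$ and each $j$ belongs to at most $k$ of the sets $E_i=E_{\boldsymbol g}(z_i)$.

Let $\tau_i$ be the midpoint of $h_\emptyset(z_i)$ and $h_{[m]}(z_i)$, and define

$$\phi_i(A)=\mathbb 1[h_A(z_i)>\tau_i]\oplus\mathbb 1[h_\emptyset(z_i)>\tau_i],$$

where $\oplus$ is addition modulo two. Then $\phi_i(\emptyset)=0$ and $\phi_i([m])=1$, and (3.1) gives $\phi_i(A)=\phi_i(A\cap E_i)$. Repeating or complementing coordinates does not increase VC dimension, so the resulting class has VC dimension at most $d$. Lemma 4.1 gives $N/k\le d$.

An optimal $\boldsymbol w$ therefore has mass at most $d$ and satisfies (4.1). Its entries are at most one, since truncation at one preserves feasibility. For every $z\in\mathcal Z$,

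$$|h_\emptyset(z)-h_{[m]}(z)|\le U\sum_jw_j\mathbb 1[j\in E_{\boldsymbol g}(z)].$$

Taking expectations proves the first inequality in (4.2). The second holds because the maximum of $\sum_jw_j\eta_j$ over $\boldsymbol w\in[0,1]^m$ with mass at most $d$ is $\mathrm{Top}_d(\boldsymbol\eta)$. $\square$

### A.3. Proof of Theorem 4.3

Draw independent samples $S_1,\dots,S_r$, each of size $t$. Write $P$ for the population mean and $P_s$ for the empirical mean over $S_s$. Set $A_0=[m]$ and

$$A_s=A_{s-1}\cap\bigcup_{z\in S_s}E_{\boldsymbol g}(z).$$

By (3.1), $h_{A_s}$ and $h_{A_{s-1}}$ agree on $S_s$. Hence

$$Ph_{A_s}-Ph_{A_{s-1}}=(P-P_s)h_{A_s}+(P_s-P)h_{A_{s-1}}.$$

The last term has mean zero because $A_{s-1}$ is independent of $S_s$. The symmetrization inequality gives $\mathbb E\sup_{A}\pm(P-P_s)h_A\le2\mathfrak R_t(\mathcal H_{f,\boldsymbol g})$ for either sign. Summing over $s$,

$$|\mathbb E\,Ph_{A_r}-Ph_{[m]}|\le2r\,\mathfrak R_t(\mathcal H_{f,\boldsymbol g}).$$

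A feature $j$ belongs to $A_r$ only if it is misestimated somewhere in each sample, which has probability at most $(t\eta)^r$. By (3.1) and the union bound,

$$\mathbb E|Ph_{A_r}-Ph_\emptyset|\le U\,\mathbb E\sum_{j\in A_r}\eta_j\le U\eta\,m(t\eta)^r\le U\eta.$$

Adding the two bounds proves the theorem. $\square$

### A.4. Proof of Proposition 4.4

Let $X^{\rm o}$ be uniform on $[N]$, and index the WFs by the $k$-subsets $J\subset[N]$. Set $g_J^*=0$, $g_J(x)=\mathbb 1[x\in J]$ and $\mathcal G_J=\{g_J^*,g_J\}$. Then $\eta_J=k/N$. Take $Y=0$ and $l(u,y)=\min\{1,|u-y|\}$.

For a family $A$ of $k$-sets, let $\psi_x(A)$ be the smallest size of a subset of $[N]$ that contains $x$ and is contained in no member of $A$. This quantity has three properties.

- It lies in $\{1,\dots,k+1\}$. It equals $1$ for the empty family and $k+1$ for the family of all $k$-sets.
- It depends only on the members of $A$ that contain $x$.
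- It satisfies $\psi_{x'}(A)\le\psi_x(A)+1$ for all $x,x'$, because $x'$ can be added to a set that attains $\psi_x(A)$.

Define $f(\boldsymbol a,x)=(\psi_x(\{J:a_J=1\})-1)/k$ and $\mathcal F=\{f\}$. The first two properties give $h_A(x)=(\psi_x(A)-1)/k$, $R_l(f)=0$ and $R_{l,\boldsymbol g}(f)=1$. Moreover, $\widetilde{\mathcal G}_{l,f}=\mathcal H_{f,\boldsymbol g}$ on $\mathcal Z$.

By the third property, $h_A=c_A+u_A/k$ for a constant $c_A\in[0,1]$ and a function $u_A:[N]\to\{0,1\}$. Therefore

$$\mathfrak R_t\le\frac1t\,\mathbb E\Big(\sum_i\sigma_i\Big)_++\frac1{kt}\sum_{x\in[N]}\mathbb E\Big(\sum_{i:X_i^{\rm o}=x}\sigma_i\Big)_+.$$

For a symmetric random variable $V$, we have $\mathbb EV_+=\frac12\mathbb E|V|\le\frac12\sqrt{\mathbb EV^2}$. The first expectation is thus at most $\sqrt t/2$, and each of the others is at most $\frac12\min\{t/N,\sqrt{t/N}\}$. Substitution gives the claim. $\square$

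### A.5. Proof of Theorem 4.5

We use Vapnik's relative deviation inequality in the form given by Anthony & Shawe-Taylor (1993). For a class of events with growth function $\Pi$, population measure $P$ and empirical measure $P_n$,

$$\Pr\Big(\exists B:\ P(B)-P_n(B)>\epsilon\sqrt{P(B)}\Big)\le4\Pi(2n)e^{-n\epsilon^2/4}.$$

If $P(B)>2P_n(B)+u$, then $P(B)-P_n(B)>(P(B)+u)/2\ge\sqrt{uP(B)}$. Hence

$$\Pr\big(\exists B:\ P(B)>2P_n(B)+u\big)\le4\Pi(2n)e^{-nu/4}.\tag{A.3}$$

*Step (i).* Let $\eta_j$ and $\hat\eta_j$ be the population and empirical errors of $\hat g_j$, both measured against the exact values. Condition on $Z_1,\dots,Z_n$. Suppose a fixed $g_j$ differs from $g_j^*$ on $v$ examples. By independence across examples, the square root of its likelihood ratio against $g_j^*$ has expectation at most $(1-\gamma)^v$. By Markov's inequality, its likelihood is at least that of $g_j^*$ with probability at most $e^{-\gamma v}$. A union bound over the restrictions of $\mathcal G_j$ gives

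$$\Pr(\hat\eta_j>u)\le Me^{-\gamma nu}.$$

Put $\xi_j=\max\{\eta_j,\hat\eta_j\}$ and $a=12/(\gamma n)$. Using (A.3) and $\gamma\le1$,

$$\Pr(\xi_j>u)\le\Pr(\hat\eta_j>u/3)+\Pr(\eta_j>2\hat\eta_j+u/3)\le5Me^{-u/a}.$$

Let $T=\mathrm{Top}_d(\boldsymbol\xi)$. For every $s\ge0$, we have $T\le ds+\sum_j(\xi_j-s)_+$. Taking $s=a\log(5Mm/d)$ and integrating the tail bound gives

$$\mathbb ET\le ds+5Mma\,e^{-s/a}=da\log\frac{5eMm}d.\tag{A.4}$$

*Step (ii).* Theorem 4.2 is deterministic, so it applies to the learned models and to the empirical distribution. Since $\hat f$ minimizes $\widehat R_{l,\hat{\boldsymbol g}}$ and $\widehat R_l(f^*)=0$,

$$\widehat R_l(\hat f)\le\widehat R_{l,\hat{\boldsymbol g}}(\hat f)+T\le\widehat R_{l,\hat{\boldsymbol g}}(f^*)+T\le2T.$$

Let $\zeta=\sup_{f\in\mathcal F}(R_l(f)-2\widehat R_l(f))_+$. Integrating (A.3) gives $\mathbb E\zeta\le\frac4n\log(4eM_{\mathcal F})$. By the definition of $\zeta$, we have $R_l(\hat f)\le4T+\zeta$. Theorem 4.2, applied to the population distribution, then gives $R_{l,\hat{\boldsymbol g}}(\hat f)\le5T+\zeta$. Taking expectations and using (A.4) completes the proof. $\square$

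### A.6. Proof of Theorem 4.6

*The classes.* Put $b=m/d$ and $\mathcal X^{\rm o}=\{\ast\}\cup([d]\times\mathbb F_2^b)$. Call $\{i\}\times\mathbb F_2^b$ block $i$. Index the WFs by $(i,j)\in[d]\times[b]$, and let $\mathcal G_{ij}$ consist of the zero function and the indicator of block $i$. Thus $\mathcal G=\{\boldsymbol g^\theta:\theta\in\mathbb F_2^{d\times b}\}$, where $g_{ij}^\theta$ equals $\theta_{ij}$ on block $i$ and zero elsewhere.

Writing $\theta_i$ and $\boldsymbol a_i$ for rows, let $\mathcal F$ consist of the functions

$$f_\theta(\boldsymbol a,\ast)=0,\qquad f_\theta(\boldsymbol a,(i,u))=\mathbb 1[\boldsymbol a_i=\theta_i]\,\langle\theta_i,u\rangle,$$

with the inner product taken modulo two.

On each block, $f_\theta\circ\mathcal G$ has at most two restrictions. It therefore shatters at most one point per block, and its VC dimension is at most $d$.

If some $f_\theta$ assigns label one to both $(\boldsymbol a,(i,u))$ and $(\boldsymbol a',(i,u'))$, then $\boldsymbol a_i=\boldsymbol a_i'=\theta_i$. In that case every member of $\mathcal F$ gives the two points equal labels. So $\mathcal F$ also shatters at most one point per block, and $\mathrm{VC}(\mathcal F)\le d$.

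*The distribution.* Let $s$ be the largest positive integer with $b(1-p)^{s-1}\ge s$, and let $q=\min\{1,ds/(4n)\}$. Give each block mass $q/d$, spread uniformly, and give $\ast$ the remaining mass. Draw $\theta$ uniformly, and use $(\boldsymbol g^\theta,f_\theta)$ as the true pair. The label of $(i,u)$ is then $\langle\theta_i,u\rangle$.

*The error on one block.* Let $n_i$ be the number of training examples in block $i$. Since $\mathbb En_i\le s/4$, we have $n_i\le s-1$ with probability at least $3/4$.

Given such a value of $n_i$, the number of entries of $\theta_i$ that are never revealed on these examples is binomial, with mean $b(1-p)^{n_i}\ge s$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). Hence, with probability at least $3/8$, at least $s$ entries remain hidden while the labels supply at most $s-1$ linear equations for them. Examples outside block $i$ carry no information about $\theta_i$.

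On this event, the posterior of $\theta_i$ is uniform on an affine space with a nonzero direction $v$. For half of all $u$ we have $\langle v,u\rangle=1$, and the label of $(i,u)$ is then uniform under the posterior. Any algorithm thus has conditional expected error at least $1/4$ on the block. Summing over blocks, its expected error is at least $3q/32$. The same bound therefore holds for some fixed $\theta$.

*The size of $s$.* If $p=0$, then $s=b$, and the claim follows. If $0<p\le1/2$, the maximality of $s$ gives

$$be^{-2ps}\le b(1-p)^s<s+1\le2s.$$

Since $xe^x\le e^{2x}-1$ for $x\ge0$, it follows that $pb<2ps\,e^{2ps}\le e^{4ps}-1$. Thus $s\ge\log(1+pb)/(4p)$, and

$$\frac{3q}{32}\ge\min\left\{\frac3{32},\ \frac{3d\log(1+pb)}{512\,pn}\right\}.$$

This implies the stated bound. $\square$

## B. Limitation

The improvement over the total estimation error requires the hybrid dimension to be smaller than $m$. For sufficiently rich models it equals $m$, and Section 5.1 shows that the full sum can then be necessary.

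The weights are defined through the exact values of the WFs. The learning procedure does not need them, and we do not address how to estimate them from weak observations.

Theorems 4.2 and 4.3 do not assume realizability. The rates in Section 4.4 assume both realizability and known observation laws, and their optimality is established only for missing features in the stated parameter range.
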